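\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Asymptotically sharp switching windows of time optimal controls for linear ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time optimal controls of $x'=Ax+Bu$, with values in a ball, for initial states that can be steered to the origin. Qin, Wang and Yu proved that such a control switches at most $q_{A,B}-1$ times in an open interval of length $d_A=\pi/\max_{\lambda\in\sigma(A)}|\im\lambda|$, where $q_{A,B}$ is the largest dimension of a cyclic subspace generated by a column of $B$. We enlarge this interval. For systems with $q_{A,B}\le N$ (where $N\ge3$), with $d_A\ge d$, and with spectrum in a disc of radius $r$, the best length that guarantees at most $N-1$ switchings is $d+N/(2r)$, up to an error of at most $5\sqrt N/r$. We also show that $q_{A,B}$ can be replaced by $k-\rank B+1$, where $k$ is the Kalman rank, but not by the controllability index. This answers a question of the same authors.
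\end{abstract}

\noindent\textbf{Keywords.} Time optimal control, switching points, disconjugacy

\noindent\textbf{AMS Subject Classifications.} 49J15, 93C15, 34C10

\section{Introduction}

\noindent\textbf{Notation.}
The cardinality of a set $S$ is $\sharp S$, and the length of an interval $I$ is $|I|$. We put $\R^+=(0,+\infty)$, $s_+=\max\{s,0\}$ and $D=\mathrm d/\mathrm dt$. The closed unit ball of $\R^m$ is $B_1(0)$, the spectrum of $A$ is $\sigma(A)$, and $\Arg$ takes values in $(-\pi,\pi]$. Zeros of scalar functions are counted with multiplicity. The class $\mathcal{PC}$ consists of the left continuous, piecewise continuous maps $\R^+\to B_1(0)$ with finitely many jumps.

\medskip
\noindent\textbf{Control problem.}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}\setminus\{0\}$ and $x_0\in\R^n\setminus\{0\}$. Let $x(\cdot;x_0,u)$ solve $x'=Ax+Bu$, $x(0)=x_0$. The problem is
\[
(\mathcal{TP})_{x_0}:\qquad T^*_{x_0}=\inf\{T>0:\ x(T;x_0,u)=0\text{ for some }u\in\mathcal{PC}\}.
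\]

\noindent\textbf{Assumption.} We work under the following hypothesis.
\begin{itemize}
\item[$(\mathbf H)_{x_0}$] \emph{Some $u\in\mathcal{PC}$ steers $x_0$ to $0$ in finite time.}
\end{itemize}
By \cite[Proposition 2.2]{QWY}, it has two consequences.
\begin{enumerate}
\item[$(\mathbf a_1)$] We have $0<T^*_{x_0}<\infty$, and there is exactly one optimal control $u^*_{x_0}$ on $(0,T^*_{x_0}]$.
\item[$(\mathbf a_2)$] There is $z^*\in\R^n$ such that $\psi(s)=B^\top e^{A^\top s}z^*$ is not identically zero and $u^*_{x_0}(T^*_{x_0}-s)=\psi(s)/\|\psi(s)\|$ whenever $0<s<T^*_{x_0}$ and $\psi(s)\neq0$.
\end{enumerate}

\noindent\textbf{Motivations.}
Let $\mathbb S_{x_0}$ be the set of switching points, that is, of discontinuities of $u^*_{x_0}$ in $(0,T^*_{x_0})$. With the convention $1/0=+\infty$, put
\[
d_A=\min_{\lambda\in\sigma(A)}\frac{\pi}{|\im\lambda|},\qquad
q_{A,B}=\max_{b\text{ a column of }B}\rank(b,Ab,\dots,A^{n-1}b).
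\]
Qin, Wang and Yu \cite[Theorem 1.3]{QWY} proved that $u^*_{x_0}$ reverses its direction at each switching point, and that
\begin{equation}\label{old}
\sharp[\mathbb S_{x_0}\cap I]\le q_{A,B}-1\quad\text{for open intervals $I$ with }|I|\le d_A .
\end{equation}
We call an admissible length in such an estimate a \emph{window}. In \cite[note $(\mathbf c_4)$]{QWY} they asked whether \eqref{old} holds with the controllability index
\[
\tilde q_{A,B}=\min\{j:\rank(B,\dots,A^{j-1}B)=k\},\qquad k=\rank(B,\dots,A^{n-1}B),
\]
in place of $q_{A,B}$.

The window $d_A$ also underlies H\'ajek's bound $(n-1)\lceil|I|/d_A\rceil$ \cite{Hajek}, and it is the classical lower bound for the critical length of a differential operator with constant coefficients (see \cite[Section 4]{BCM}). It does not grow with the order of the system. The general estimates for zeros of exponential polynomials in \cite{Tijdeman,Voorhoeve,KY} contain a term proportional to the size of the region, so they do not keep the count in \eqref{old} on long intervals. Lower bounds for the number of switchings on long horizons are studied in \cite{DOM}.

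Two results from other fields indicate that larger windows exist. Claeys and Wielonsky \cite{CW} proved normality of diagonal rational interpolants of $e^z$ of large degree $N$, for nodes of size $O(N^{1-\alpha})$, $\alpha>0$. Novak's preprint \cite{Novak} gives a zero-free polydisc for the Harish-Chandra--Itzykson--Zuber integral. Through the determinantal formula for that integral, this yields a window $\varepsilon N/r$ for equations of large order $N$ with roots in a disc of radius $r$, where $\varepsilon>0$ is unspecified. Our aim is to find the best window, with its constants.

\medskip
\noindent\textbf{Main results.}
Let
\[
r_A=\min_{a\in\R}\max_{\lambda\in\sigma(A)}|\lambda-a|,\qquad
\mu_{A,B}=\min\{q_{A,B},\ k-\rank B+1\}.
\]
Thus $r_A$ is the radius of the smallest closed disc containing $\sigma(A)$. For $N\ge2$ and $d,r>0$, set
\begin{equation}\label{ell}
\ell_N(d,r)=\max\Big\{\sqrt{d^2+\frac{(N-2)^2}{4r^2}},\ \ \frac{N/2+N^{1/3}}{r},\ \ d+\frac{N/2-5\sqrt N}{r}\Big\}.
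\end{equation}
If $\sigma(A)\subset\R$, we agree that $\ell_N(d_A,r_A)=+\infty$.

\begin{theorem}\label{main}
Let $(\mathbf H)_{x_0}$ hold. If $\mu_{A,B}=1$, then $\mathbb S_{x_0}=\emptyset$. For every integer $N\ge\max\{\mu_{A,B},2\}$ and every open interval $I\subset(0,T^*_{x_0})$ with $|I|\le\ell_N(d_A,r_A)$,
\[
\sharp[\mathbb S_{x_0}\cap I]\le N-1 .
\]
\end{theorem}

We compare this with \eqref{old}.
\begin{enumerate}
\item[$(\mathbf b_1)$] Theorem \ref{main} contains \eqref{old}. With $N=q_{A,B}$, its window is strictly larger than $d_A$ whenever $q_{A,B}\ge3$ and $d_A<\infty$. For instance, if $q_{A,B}=1000$, $r_A=1$ and $d_A=\pi$, the window grows from $\pi$ to $510$.
\item[$(\mathbf b_2)$] The freedom in $N$ gives the global bound $\sharp\mathbb S_{x_0}\le\max\{\mu_{A,B},\lceil2r_AT^*_{x_0}\rceil\}-1$.
\item[$(\mathbf b_3)$] For all $n>m\ge1$, the count $k-\rank B=n-m$ is attained by a system with real spectrum and $q_{A,B}=n$. When $n=2m$, this system has $\tilde q_{A,B}=2$. So the question in \cite{QWY} has a negative answer (Subsection \ref{ex-index}).
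\end{enumerate}

The second result shows that the window is nearly the best possible.

\begin{theorem}\label{sharp}
Let $N\ge3$ and $d,r>0$. There are a controllable pair $(A,B)$ with $n=N$, $m=1$, $d_A\ge d$, $r_A\le r$, and a state $x_0$ satisfying $(\mathbf H)_{x_0}$, such that
\[
\sharp\mathbb S_{x_0}\ge N\qquad\text{and}\qquad T^*_{x_0}\le d+\frac{N/2+5\sqrt N}{r}.
\]
\end{theorem}

\begin{enumerate}
\item[$(\mathbf c_1)$] For $N\ge3$, let $L(N,d,r)$ be the largest window for the count $N-1$ that is valid for all problems with $\mu_{A,B}\le N$, $d_A\ge d$ and $r_A\le r$. The two theorems give
\[
\Big|L(N,d,r)-d-\frac N{2r}\Big|\le\frac{5\sqrt N}{r}.
\]
The same holds with $q_{A,B}$ in place of $\mu_{A,B}$. Hence $\ell_N(d,r)/L(N,d,r)\to1$ whenever $N+dr\to\infty$. We do not determine $L$ exactly.
\item[$(\mathbf c_2)$] The order $N^{1/3}$ in the second entry of \eqref{ell} is also optimal (Subsection \ref{ex-bessel}).
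\end{enumerate}

\noindent\textbf{Plan of the paper.}
The two theorems are proved in Section \ref{proofs}. Section \ref{examples} contains the examples. Section \ref{appendix} (Appendix) proves two inequalities of Rolle type.

\section{Proofs of main results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

We shall reduce the theorem to counting the zeros of $Q_0(\lambda)+Q_1(\lambda)e^{T\lambda}$, with polynomials $Q_0,Q_1$, in a domain that contains the spectrum. We remove $Q_0$ by differentiation and follow the total variation of the argument along the boundary. This device is due to Voorhoeve \cite{Voorhoeve}; see also \cite{KY}. To obtain the sharp constant, we take all derivatives at once along circular arcs. The resulting Lemma \ref{arc} is a relative, with boundary terms, of the periodic Rolle theorems in \cite{Hoa,Novikov}. The use of circles was suggested by the convolution theory of Kaplan classes \cite{Rus}.

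Fix $l\ge1$ and an entire function $E$. For $z\ne b$ in $\mathbb C$, put
\[
E_{z,b}(w)=(1+w)^{l-1}E\Big(\frac{z+bw}{1+w}\Big)=\sum_{j\ge0}c_j(z,b)w^j .
\]
Bol's classical identity, which one checks on the powers $(\lambda-b)^j$, reads
\begin{equation}\label{bol}
E_{z,b}^{(l)}(w)=(b-z)^l(1+w)^{-l-1}E^{(l)}\Big(\frac{z+bw}{1+w}\Big).
\end{equation}
An \emph{arc} is a circular arc or a segment. An arc $\Gamma$ with ends $z,b$ is parametrized by $(z+b\kappa x)/(1+\kappa x)$, $0\le x\le\infty$, where $\Arg\kappa$ is the angle at $z$ from the chord to the arc. Let $\tau$ be the angle of the tangent of $\Gamma$. Differentiating the parametrization gives
\begin{equation}\label{tau}
\mathrm d\arg(1+\kappa x)=-\tfrac12\dd\tau .
\end{equation}
We define
\begin{align*}
\Sigma(z,\Gamma)&=\sum_{j=0}^{l-1}\Big|\Arg\Big(-\kappa\,\frac{c_{j+1}(z,b)}{c_j(z,b)}\Big)\Big|,\\
\mathcal D(\Gamma)&=\int_\Gamma\Big|\mathrm d\arg E^{(l)}+\frac{l+1}2\dd\tau\Big|-\int_\Gamma\Big|\mathrm d\arg E-\frac{l-1}2\dd\tau\Big| .
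\end{align*}
The second quantity does not depend on the orientation. On a chain of arcs, integrals are summed over the arcs, and corners contribute nothing.

\begin{lemma}\label{arc}
Let $\Gamma$ be an arc with ends $z,b$, on which $EE^{(l)}$ has no zero. In each statement below, assume that $c_0,\dots,c_l$ are nonzero at every ordered pair of distinct points named there.
\begin{description}
\item[$(i)$] Let $z,p,p',b$ be distinct and lie on $\Gamma$ in this order. Let $\Gamma'$ be the subarc from $z$ to $p$, and $\Gamma''$ the subarc from $p$ to $p'$. Then $\mathcal D(\Gamma')\ge\Sigma(z,\Gamma)-\Sigma(p,\Gamma'')$.
\item[$(ii)$] If $\big|\int_\Gamma(\mathrm d\arg E-\frac{l-1}2\dd\tau)\big|>l\pi$, then $\mathcal D(\Gamma)\ge\Sigma(z,\Gamma)+\Sigma(b,\Gamma)-l\pi$.
\end{description}
\end{lemma}

\begin{proof}
Put $F(x)=E_{z,b}(\kappa x)$ and $f_\phi=\re(e^{i\phi}F)$. We apply Lemma \ref{rolle} of the Appendix to $f_\phi$, with the notation introduced there, and integrate over $\phi\in(0,\pi)$. The zeros of $f_\phi$ are the points where $\phi+\arg F\in\pi/2+\pi\mathbb Z$, and they are simple for almost every $\phi$. Hence, on any interval $J\subset\R^+$,
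\begin{equation}\label{avg}
\int_0^\pi Z_J(f_\phi)\dd\phi=\int_J|\mathrm d\arg F| ,
\end{equation}
and likewise for $F^{(l)}$. By \eqref{bol} and \eqref{tau}, these two variations are the integrals in $\mathcal D$.

For $u,v\in\mathbb C\setminus\{0\}$, the set of $\phi\in(0,\pi)$ with $\re(e^{i\phi}u)\re(e^{i\phi}v)<0$ has measure $|\Arg(v/u)|$. Thus $\int_0^\pi S(f_\phi)\dd\phi=\Sigma(z,\Gamma)$. Let $x_1,x_2$ be the parameters of $p,p'$. Direct computation gives
\begin{gather*}
x^{l-1}F(1/x)=\kappa^{l-1}E_{b,z}(x/\kappa),\\
(1+x)^{l-1}F\Big(\frac{x_1+x_2x}{1+x}\Big)=(1+\kappa x_1)^{l-1}E_{p,p'}\Big(\frac{1+\kappa x_2}{1+\kappa x_1}\,x\Big).
\end{gather*}
So the integrals of $S(f_\phi^*)$ and $S(\tilde f_\phi)$ are $\Sigma(b,\Gamma)$ and $\Sigma(p,\Gamma'')$. Similarly, $F^{(j)}(x_1)$ is a nonzero multiple of $c_j(p,b)$, so Lemma \ref{rolle}$(i)$ applies for almost every $\phi$. In case $(ii)$, the argument of $F$ changes by more than $l\pi$. Hence every $f_\phi$ has at least $l$ positive zeros, and Lemma \ref{rolle}$(ii)$ applies.
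\end{proof}

We next describe the domains. Let $R>0$ and $0\le\gamma<\beta\le\pi/2$. Put $V=R\sin\beta$ and
\[
\lambda(\alpha)=R\sin\alpha+iR(\cos\alpha-\cos\beta).
\]
Let $\Gamma_0$ be the arc $\{\lambda(\alpha):|\alpha|\le\beta\}$, oriented from $V$ to $-V$. Replacing its part $|\alpha|\le\gamma$ by the horizontal chord $J$ gives a curve $\Gamma$. Let $\Omega$ be the open convex domain bounded by $\Gamma$ and its complex conjugate. It is a lens if $\gamma=0$, and a lens cut by a horizontal strip if $\gamma>0$. Given $N$, set
\[
\xi(T)=\int_\gamma^\beta\Big(|T|R\sin\alpha-\frac N2\Big)_+\dd\alpha .
\]

\begin{proposition}\label{count}
Let $1\le l\le N-1$ and $T\in\R\setminus\{0\}$. Let $E=Q_0+Q_1e^{T\lambda}\not\equiv0$, where $Q_0,Q_1$ are real polynomials with $\deg Q_0<l$ and $\deg Q_1<N-l$. Suppose that $E$ has at least $N$ zeros in $\Omega$. If $\gamma>0$, suppose also that
\begin{equation}\label{flat}
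E\text{ has no zero on }J\quad\text{and}\quad\int_J\mathrm d\arg E>N\pi/2 .
\end{equation}
Then $\xi(T)\ge\pi-\beta$.
\end{proposition}

\begin{proof}
\emph{Step 1. Reductions.}
Multiplication by $e^{-T\lambda}$ exchanges the roles of $Q_0$ and $Q_1$ and preserves \eqref{flat}. So we may assume $l\le N/2$. Write $E^{(l)}=Qe^{T\lambda}$, where $Q$ is a real polynomial of the same degree as $Q_1$.

The hypotheses survive small changes of $Q_0$, $Q_1$ and $R$, and $\xi$ is continuous in $R$. For $j\le l$, the coefficient $c_j(z,b)$ is a nonzero linear functional of $(Q_0,Q_1)$. Indeed, $Q_0\mapsto(Q_0)_{z,b}$ is a bijection of the complex polynomials of degree less than $l$, and $l!\,c_l(z,b)=(b-z)^lE^{(l)}(z)$. After a perturbation, we may therefore assume that $\deg Q=N-l-1$, and that $c_0,\dots,c_l$ are nonzero at all pairs of distinct points among $\pm V,\lambda(\pm\gamma)$. After a further small dilation, $EE^{(l)}$ has no zero on $\Gamma\cup\Gamma_0$.

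Let $Z\ge N$ be the number of zeros of $E$ in $\Omega$, and put $\delta=\beta-\gamma$. Since $E$ is real, $\int_\Gamma\mathrm d\arg E=\pi Z$. Also $\int_\Gamma\mathrm d\tau=2\delta$. We estimate from both sides
\[
U=\int_\Gamma\Big|\mathrm d\arg E^{(l)}+\frac{l+1}2\dd\tau\Big| .
\]

\emph{Step 2. The lower bound.}
The $2l$ ratios $c_{j+1}/c_j$, $j<l$, at $(V,-V)$ and $(-V,V)$ are real. Let $s_1$ of them be positive. Then
\[
\Sigma(V,\Gamma_0)+\Sigma(-V,\Gamma_0)=2l\beta+(\pi-2\beta)s_1 .
\]
We claim that
\begin{equation}\label{Dlow}
\mathcal D(\Gamma)\ge2l\delta+(\pi-2\beta)s_1-l\pi .
\end{equation}
If $\gamma=0$, this is Lemma \ref{arc}$(ii)$, which applies because $\pi Z-(l-1)\beta>l\pi$.

If $\gamma>0$, let $\Gamma''$ be the removed part of $\Gamma_0$. Apply Lemma \ref{arc}$(i)$ at both ends of $\Gamma_0$. Apply Lemma \ref{arc}$(ii)$ to $J$, as \eqref{flat} and $l\le N/2$ allow. At $p=\lambda(\pm\gamma)$ the angle between $J$ and $\Gamma''$ is $\gamma$, so $\Sigma(p,J)\ge\Sigma(p,\Gamma'')-l\gamma$. Adding these inequalities gives \eqref{Dlow}.

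The second integral in $\mathcal D(\Gamma)$ is at least $\pi Z-(l-1)\delta$. Hence
\begin{equation}\label{Ulow}
U\ge\pi(Z-l)+(l+1)\delta+(\pi-2\beta)s_1 .
\end{equation}

\emph{Step 3. The upper bound.}
With $\zeta$ running over the $N-l-1$ zeros of $Q$,
\[
U\le\sum_\zeta\int_\Gamma\Big|\mathrm d\arg(\lambda-\zeta)-\frac12\dd\tau\Big|+\int_\Gamma\Big|T\dd\im\lambda+\frac N2\dd\tau\Big| .
\]
Pairing $\alpha$ with $-\alpha$ shows that the last integral equals
\[
2\int_\gamma^\beta\max\{N/2,\,|T|R\sin\alpha\}\dd\alpha=N\delta+2\xi(T).
\]

We first bound the terms of the sum with $\Gamma_0$ in place of $\Gamma$. The map $w=(V+\lambda)/(V-\lambda)$ sends $\Gamma_0$ to the ray $\arg w=\beta$. By \eqref{tau}, the term of $\zeta$ is the variation of $\arg(w-w(\zeta))$ along this ray. This equals $\pi-|\Arg(e^{-i\beta}w(\zeta))|$. It is $\pi-\beta$ for $\zeta\in(-V,V)$, and $\beta$ for real $\zeta\notin[-V,V]$. For a conjugate pair, the two terms add up to at most $2(\pi-\beta)$, by the triangle inequality on the unit circle.

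Passing from $\Gamma_0$ to $\Gamma$ increases each term by at most $\gamma$. Indeed, the variation of $\arg(\lambda-\zeta)$ on $J$ is the angle under which $J$ is seen from $\zeta$. This angle is at most $|\int_{\Gamma''}\mathrm d\arg(\lambda-\zeta)|$, while $\frac12\int_{\Gamma''}\mathrm d\tau=\gamma$. So, if $Q$ has $s_2$ real zeros outside $[-V,V]$,
\begin{equation}\label{Uup}
U\le(N-l-1)(\pi-\delta)-(\pi-2\beta)s_2+N\delta+2\xi(T).
\end{equation}

\emph{Step 4. A parity argument.}
From \eqref{Ulow} and \eqref{Uup},
\[
2\xi(T)\ge\pi(Z-N+1)+(\pi-2\beta)(s_1+s_2).
\]
It remains to exclude the case $Z=N$, $s_1=s_2=0$. In that case $c_0c_l$ has the sign $(-1)^l$ at both $(V,-V)$ and $(-V,V)$. Since $c_0(z,b)=E(z)$ and $l!\,c_l(z,b)=(b-z)^lE^{(l)}(z)$, we get
\[
(-1)^lE(V)E(-V)Q(V)Q(-V)>0 .
\]
Nonreal zeros come in conjugate pairs. So $E(V)E(-V)$ has the sign $(-1)^N$ and, as $s_2=0$, $Q(V)Q(-V)$ has the sign $(-1)^{N-l-1}$. The displayed product is then negative, a contradiction.
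\end{proof}

The next lemma is a classical fact on first conjugate points (see \cite{Polya} and \cite[Chapter 3]{Coppel}). We include its short proof.

\begin{lemma}\label{conj}
Let $P$ be a real monic polynomial of degree $N\ge2$. Suppose that a nontrivial real solution of $P(D)y=0$ has $N$ zeros in $(0,L)$. Then there are $T\in(0,L)$, $1\le l\le N-1$ and a real solution $y$ which has no zero in $(0,T)$, and which vanishes to order at least $N-l$ at $0$ and at least $l$ at $T$.
\end{lemma}

\begin{proof}
For $1\le j\le N$, let $y_j$ be the solution with $y_j^{(i)}(0)=\delta_{i,N-j}$, $0\le i<N$. Let $W_j$ be the Wronskian of $y_1,\dots,y_j$, and $W_0=1$. These functions are analytic and not identically zero, and $W_N$ has no zero. Put $v_j=W_j/W_{j-1}$ and $L_jy=W(y_1,\dots,y_j,y)/W_j$. Where $W_1\cdots W_j\ne0$, we have $L_j=v_jDv_j^{-1}L_{j-1}$, since both sides are monic of order $j$ and have the same kernel.

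Every nontrivial solution is a multiple of some $y=y_j+\sum_{i<j}a_iy_i$, and then $L_{j-1}y=v_j$. If no $W_i$ vanished in $(0,L)$, Rolle's theorem would leave $y$ at most $j-1$ zeros there. So $W_1\cdots W_{N-1}$ has a least zero $T$ in $(0,L)$. Let $l$ be the least index with $W_l(T)=0$. Then some $y=y_l+\sum_{i<l}a_iy_i$ vanishes to order at least $l$ at $T$, and it vanishes to order $N-l$ at $0$. In particular $L_iy(T)=0$ for $i<l$. If $y$ had a zero in $(0,T)$, then by Rolle's theorem so would $L_1y,\dots,L_{l-1}y=v_l$. This contradicts the choice of $T$.
\end{proof}

We can now prove the scalar form of Theorem \ref{main}.

\begin{theorem}\label{ode}
Let $P$ be a real monic polynomial of degree $N\ge2$ whose roots satisfy $|\lambda-a|\le r$ and $|\im\lambda|\le\pi/d$, where $a\in\R$ and $d,r>0$. Then a nontrivial real solution of $P(D)y=0$ has at most $N-1$ zeros in any open interval of length $\ell_N(d,r)$.
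\end{theorem}

\begin{proof}
Multiplying solutions by $e^{-at}$ and rescaling time, we may assume $a=0$ and $r=1$. Put $\omega=\pi/d$ and $\nu=N/2$. Suppose that the assertion fails. After a translation, Lemma \ref{conj} provides $T<\ell_N(d,1)$, $l$ and $y$. Set
\[
E=P\hat y,\qquad\hat y(\lambda)=\int_0^Te^{-\lambda t}y(t)\dd t .
\]
Integration by parts in $\int_0^Te^{-\lambda t}P(D)y\dd t=0$ gives $E=Q_0+Q_1e^{-T\lambda}$, with real polynomials such that $\deg Q_0<l$ and $\deg Q_1<N-l$. Moreover $E\not\equiv0$, and $E$ vanishes at the $N$ roots of $P$. Applying Proposition \ref{count} to slightly dilated lenses and passing to the limit, we obtain
\begin{equation}\label{lens}
\xi(T)\ge\pi-\beta\quad\text{if $\gamma=0$ and the roots of $P$ lie in the closure of $\Omega$.}
\end{equation}
We reach a contradiction by showing that $T$ is at least each entry of \eqref{ell}.

\medskip
\emph{Step 1. We show that $T>\nu+N^{1/3}$.}
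Take the unit disc, that is, $R=1$, $\beta=\pi/2$ and $\gamma=0$. Then $\xi(\nu)=0$, and for $x>\nu$,
\[
\xi'(x)=\sqrt{1-\nu^2/x^2}\le2\sqrt{(x-\nu)/N}.
\]
Hence $\xi(\nu+N^{1/3})\le4/3<\pi/2$. As $\xi$ is nondecreasing on $\R^+$, the claim follows from \eqref{lens}.

\medskip
\emph{Step 2. We show that $T\ge T_1=\sqrt{d^2+(\nu-1)^2}$.}
If $N=2$, then $y(0)=y(T)=0$ forces nonreal roots and $T\ge d$. Let $N\ge3$. By Step 1 we may assume $T_1>\nu$. With $V=(\nu-1)/(T_1-d)$, the relation $T_1^2-d^2=(\nu-1)^2$ gives
\begin{equation}\label{quad}
T_1(V-\nu/T_1)^2+2V-d(V^2-1)=\nu^2/T_1-T_1<0 .
\end{equation}
In particular $V>1$. Put $h=(V^2-1)/(2\omega)$, and take $\gamma=0$, $R\sin\beta=V$, $R\cos\beta=h$. Each root satisfies $|\lambda\pm ih|^2\le1+2\omega h+h^2=R^2$, so it lies in the closed lens. Substitute $u=R\sin\alpha$, so that $\mathrm d\alpha\le\mathrm du/h$. By \eqref{quad},
\[
\xi(T_1)+\beta\le\frac1h\int_0^V\big[(T_1u-\nu)_++1\big]\dd u\le\frac{T_1(V-\nu/T_1)^2+2V}{2h}<d\omega=\pi .
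\]
Now \eqref{lens} gives $T>T_1$.

\medskip
\emph{Step 3. We show that $T\ge d+\nu-5\sqrt N$.}
Suppose not. Since $T>\nu$ and $T\ge d$, we have $d>5\sqrt N$ and $N>100$. Put $\varepsilon=N^{-1/2}<0.1$, so that $\omega<0.63\varepsilon$. Choose $\eta\in(\omega,0.63\varepsilon)$ such that $\pi/\eta>d-1$ and $E$ has no zero on the line $\im\lambda=\eta$. Let
\[
c=1+\varepsilon,\qquad V=1+3\varepsilon,\qquad h=\frac{V^2-c^2-\eta^2}{2\eta}\ge\frac{2\varepsilon}\eta .
\]
Define $R,\beta,\gamma$ by $R^2=V^2+h^2=c^2+(h+\eta)^2$, $R\sin\beta=V$ and $R\sin\gamma=c$. Then $J$ runs from $c+i\eta$ to $-c+i\eta$. The roots lie in $\Omega$, because $|\im\lambda|<\eta$ and $|\lambda\pm ih|^2\le1+2\omega h+h^2<R^2$.

We check \eqref{flat}. Each root lies below $J$, at a depth less than $2\eta$. Its horizontal distance is at least $\varepsilon$ to one end of $J$ and at least $1$ to the other. So it sees $J$ under an angle of at least $\pi-\arctan1.26-2\eta>2$. Thus $\int_J\mathrm d\arg P>2N$. Next,
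\[
\re\big(e^{i\phi}\hat y(x+i\eta)\big)=\int_0^Te^{-xt}y(t)\cos(\phi-\eta t)\dd t .
\]
By Laguerre's rule of signs \cite[Part Five, Chapter 1]{PS}, the Laplace transform of a nonzero continuous function on $[0,T]$ has at most as many real zeros as the function has sign changes. Here $y$ has constant sign. Integrating over $\phi$ as in \eqref{avg}, we find
\[
\int_J|\mathrm d\arg\hat y|\le\eta T\le\pi+\eta\nu<0.1N .
\]
Hence $\int_J\mathrm d\arg E>1.9N$, and \eqref{flat} holds.

Since $R\sin\alpha\le V$, Proposition \ref{count} yields
\[
\pi-\beta\le\xi(T)\le\Big(T-\frac\nu V\Big)_+\int_\gamma^\beta R\sin\alpha\dd\alpha=\eta\Big(T-\frac\nu V\Big)_+ .
\]
Here $\beta\le V/h\le\eta\sqrt N$ and $\nu/V\ge\nu-\frac32\sqrt N$. So $T\ge d-1+\nu-\frac52\sqrt N$, contrary to the assumption of this step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal V$ be the range of $(B,\dots,A^{n-1}B)$, and take $z^*,\psi$ from $(\mathbf a_2)$. For $v\in\mathcal V$, put $y_v(s)=\langle e^{As}v,z^*\rangle$. Suppose that an open interval $I\subset(0,T^*_{x_0})$ contains $N\ge\mu_{A,B}$ switching points. By $(\mathbf a_2)$, the functions $y_v$ with $v$ in the range of $B$ have $N$ distinct common zeros in $I'=T^*_{x_0}-I$, and they are not all identically zero.

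We claim that there are a real monic polynomial $P$, of some degree $p$ and with roots in $\sigma(A)$, and a nontrivial real solution of $P(D)y=0$ with at least $N'=\max\{N,p\}$ zeros in $I'$.

If $N\ge q_{A,B}$, take $y=y_b\not\equiv0$ for a column $b$ of $B$. Let $P$ be the characteristic polynomial of $A$ on the cyclic subspace of $b$. Then $p\le N$, as required.

If $N\ge k-\rank B+1$, let $\mathcal K=\{v\in\mathcal V:y_v\equiv0\}$. This subspace is $A$-invariant. Let $P$ be the characteristic polynomial of $A$ on $\mathcal V/\mathcal K$. Then $p=k-\dim\mathcal K$, and $P(D)y_v=0$ for all $v\in\mathcal V$. The space of the $y_v$ with $v$ in the range of $B$ has dimension
\[
j\ge\max\{1,\ \rank B-k+p\}.
\]
Some nonzero element of it vanishes at $j-1$ further points of $I'$. It has at least $N+j-1\ge N'$ zeros there, and the claim follows.

Let $N\ge2$. Multiply $P$ by $(\lambda-a)^{N'-p}$, where $a$ attains the minimum defining $r_A$. If $d_A<\infty$, Theorem \ref{ode} gives $|I|>\ell_{N'}(d_A,r_A)\ge\ell_N(d_A,r_A)$. The last inequality holds because the first two entries of \eqref{ell} increase with $N$, while the third is at most $d$ for $N\le100$ and increases for $N\ge25$. If $d_A=\infty$, Theorem \ref{ode} applies with every $d>0$ and $r>r_A$, so no such $I$ exists. This proves the estimate.

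Finally, let $\mu_{A,B}=1$. If $q_{A,B}=1$, some component of $\psi$ is a nonzero exponential. If $\rank B=k$, then $\psi(s)=0$ would give $z^*\perp e^{As}\mathcal V=\mathcal V$, and so $\psi\equiv0$. In both cases $\psi$ has no zero, and $\mathbb S_{x_0}=\emptyset$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Part $(i)$ of the next lemma is the standard verification argument, also used in \cite[Section 3]{QWY}.

\begin{lemma}\label{realize}
Let $T>0$.
\begin{description}
\item[$(i)$] If $\varphi(t)=B^\top e^{-A^\top t}z\not\equiv0$, there is $x_0\ne0$ satisfying $(\mathbf H)_{x_0}$ such that $T^*_{x_0}=T$, and $u^*_{x_0}=\varphi/\|\varphi\|$ on $(0,T)$ off the zeros of $\varphi$.
\item[$(ii)$] Let $P$ be real and monic of degree $N\ge2$. Suppose that a real solution of $P(D)y=0$ has a zero of order $N-1$ at $0$ and changes sign in $(0,T)$. Then there are a controllable pair with $n=N$, $m=1$, $\det(\lambda+A)=P(\lambda)$, and a state $x_0$ satisfying $(\mathbf H)_{x_0}$, such that $T^*_{x_0}=T$ and $\sharp\mathbb S_{x_0}\ge N$.
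\end{description}
\end{lemma}

\begin{proof}
$(i)$ By analyticity, $\varphi/\|\varphi\|$ on $(0,T]$, extended by zero, has a representative $u\in\mathcal{PC}$. It steers $x_0=-\int_0^Te^{-At}Bu\dd t$ to $0$ at time $T$. If $v\in\mathcal{PC}$ steers $x_0$ to $0$ at time $T'$, then
\[
0<\int_0^T\|\varphi\|\dd t=-\langle x_0,z\rangle=\int_0^{T'}\langle v,\varphi\rangle\dd t\le\int_0^{T'}\|\varphi\|\dd t .
\]
So $x_0\ne0$ and $T'\ge T$. Now use $(\mathbf a_1)$.

$(ii)$ Let $-A$ be a companion matrix of $P$, and let $B$ be a cyclic vector. Then the functions $\varphi$ in $(i)$ are exactly the nontrivial real solutions of $P(D)y=0$. Normalize $y=t^{N-1}+O(t^N)$. Let $y_\varepsilon$ be the solution whose Taylor polynomial of degree $N-1$ at $0$ is $\prod_{j=1}^{N-1}(t-j\varepsilon)$. As $\varepsilon\to0^+$, we have, locally uniformly,
\[
y_\varepsilon\to y\qquad\text{and}\qquad\varepsilon^{1-N}y_\varepsilon(\varepsilon t)\to\prod_{j=1}^{N-1}(t-j).
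\]
So, for small $\varepsilon$, the function $y_\varepsilon$ changes sign at least $N-1$ times in $(0,N\varepsilon)$, and again in $(N\varepsilon,T)$. Apply $(i)$ to $\varphi=y_\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
By rescaling time we may assume $r=1$. Put
\[
w=\min\{\pi/d,\,N^{-1/2}\},\quad a=1+\sqrt{1-w^2},\quad P(\lambda)=(\lambda+a)^{N-2}(\lambda^2+w^2).
\]
The roots of $P$ lie on the circle of radius $1$ about $1-a$, and they satisfy $|\im\lambda|\le\pi/d$.

Let $s(t)=\sin(wt_+)$, and let $g(x)=a^{N-2}x^{N-3}e^{-ax}/(N-3)!$ for $x>0$. The function
\[
y(t)=\int_0^\infty s(t-x)g(x)\dd x,\qquad t\ge0,
\]
has Laplace transform $wa^{N-2}/P$. So it solves $P(D)y=0$, has a zero of order $N-1$ at $0$, and is positive for small $t>0$.

The probability density $g$ has mean $M=(N-2)/a$ and standard deviation $\sqrt{N-2}/a<\sqrt N$. Since $a\ge2-1/N$, we have $M\le N/2$. Take $T=M+(\pi+\arcsin(w\sqrt N))/w$. As $s$ has Lipschitz constant $w$,
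\[
y(T)<s(T-M)+w\sqrt N=0 .
\]
Thus $y$ changes sign in $(0,T)$. Finally, $\pi/w\le d+\pi\sqrt N$ and $\arcsin x\le\pi x/2$ on $[0,1]$, so
\[
T\le\frac N2+d+\frac{3\pi}2\sqrt N<d+\frac N2+5\sqrt N .
\]
Lemma \ref{realize}$(ii)$ completes the proof.
\end{proof}

\section{Examples}\label{examples}

\subsection{An example on the term $N^{1/3}$}\label{ex-bessel}

Let $N$ be even, $P(\lambda)=(\lambda^2+1)^{N/2}$ and $\nu=(N-1)/2$. The inverse Laplace transform of $1/P$ is a multiple of $t^\nu J_\nu(t)$, where $J_\nu$ is the Bessel function. It changes sign at the first positive zero $j_\nu$ of $J_\nu$, and $j_\nu=\nu+1.8557\ldots\nu^{1/3}+O(1)$ (see \cite[Chapter XV]{Watson}). Since $1.856/2^{1/3}<3/2$, Lemma \ref{realize}$(ii)$ gives, for all large even $N$, a problem with $\mu_{A,B}=N$, $r_A=1$,
\[
\sharp\mathbb S_{x_0}\ge N\qquad\text{and}\qquad T^*_{x_0}=N/2+\tfrac32N^{1/3}.
\]
So the term $N^{1/3}$ in \eqref{ell} cannot be replaced by $\frac32N^{1/3}$.

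\subsection{An example on the controllability index}\label{ex-index}

Let $n>m\ge1$. Identify $\R^n$ with the polynomials in $x$ of degree less than $n$. Put
\[
A=-x\frac{\mathrm d}{\mathrm dx}=-\mathrm{diag}(0,1,\dots,n-1),\qquad F(x)=\prod_{j=1}^{n-m}(x-e^j),
\]
and let $B$ have the columns $F,xF,\dots,x^{m-1}F$. Then $\rank B=m$ and $d_A=\infty$. All coefficients of $F$ are nonzero, so no row of $B$ vanishes. As $A$ is diagonal with distinct eigenvalues, $k=n$. For $z=(1,\dots,1)^\top$,
\[
B^\top e^{-A^\top t}z=F(e^t)\,(1,e^t,\dots,e^{(m-1)t})^\top .
\]
Lemma \ref{realize}$(i)$ with $T=n$ gives $x_0$ with $\mathbb S_{x_0}=\{1,\dots,n-m\}$. So the count $k-\rank B$ is attained.

Replacing $B$ by $BO$, with $O$ orthogonal, rotates the optimal control and preserves both $\mathbb S_{x_0}$ and the range of $B$. We can choose $O$ so that the first column of $BO$ has no zero entry. Then $q_{A,BO}=n$, and \eqref{old} gives only the count $n-1$.

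Now let $n=2m$ with $m\ge2$. The range of $B$ consists of all multiples $Fp$ with $\deg p<m$, and $A(Fp)\equiv-xF'p$ modulo $F$. Since $xF'$ is coprime to $F$ and $\deg F=m$, every residue modulo $F$ arises in this way. Hence $\rank(B,AB)=n$, and
\[
\tilde q_{A,B}-1=1<m=\sharp\mathbb S_{x_0}.
\]
Thus no function of $\tilde q_{A,B}$ alone bounds the number of switching points in intervals of length at most $d_A$.

\section{Appendix}\label{appendix}

Fix $l\ge1$. Let $Z_J(f)$ be the number of zeros of $f$ in $J$, and $Z=Z_{\R^+}$. For a real power series $f=\sum a_jx^j$, let $S(f)$ be the number of sign changes in $(a_0,-a_1,\dots,(-1)^la_l)$, with zeros deleted. We use the following fact.
\begin{itemize}
\item[$(*)$] Adding to an entry of a sequence a positive multiple of its predecessor does not increase the number of sign changes.
\end{itemize}
To see this, insert the new value between the two entries, which creates no sign change, and then delete the old one.

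\begin{lemma}\label{rolle}
Let $f$ be real analytic on $[0,\infty)$ with $f^{(l)}\not\equiv0$. Assume that $f^*(x)=x^{l-1}f(1/x)$ extends analytically to $0$.
\begin{description}
\item[$(i)$] Let $0<x_1<x_2$ and $f^{(j)}(0)f^{(j)}(x_1)\ne0$ for $0\le j\le l$. With $\tilde f(x)=(1+x)^{l-1}f\big(\frac{x_1+x_2x}{1+x}\big)$,
\[
Z_{(0,x_1)}(f^{(l)})\ge Z_{(0,x_1)}(f)+S(f)-S(\tilde f).
\]
\item[$(ii)$] If $Z(f)\ge l$, then $Z(f^{(l)})\ge Z(f)-l+S(f)+S(f^*)$.
\end{description}
\end{lemma}

\begin{proof}
$(i)$ For $j<l$, let $\chi_j(x)$ be $1$ if $f^{(j)}(x)f^{(j+1)}(x)>0$, and $0$ otherwise. Rolle's theorem, together with the behaviour of $|f^{(j)}|$ at the two ends, gives
\[
Z_{(0,x_1)}(f^{(j+1)})\ge Z_{(0,x_1)}(f^{(j)})+\chi_j(0)-\chi_j(x_1).
\]
Summing over $j$ yields the Budan--Fourier inequality, which is our assertion with $S(f(x_1+\cdot))$ in place of $S(\tilde f)$.

Write $\tilde f=\sum(-1)^jb_jx^j$. The substitution $x=-v/(1+v)$ gives
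\[
f(x_1-(x_2-x_1)v)=\sum_{j<l}b_jv^j(1+v)^{l-1-j}+b_lv^l+O(v^{l+1}).
\]
The sum equals $p_{l-1}$, where $p_0=b_0$ and $p_j=(1+v)p_{j-1}+b_jv^j$. So the first $l+1$ coefficients on the left arise from $(b_0,\dots,b_l)$ by operations $(*)$. Hence $S(f(x_1+\cdot))\le S(\tilde f)$.

\medskip
$(ii)$ Choose $l$ positive zeros $x_1,\dots,x_l$ of $f$, repeated at most according to multiplicity. For $0\le j\le l$, put
\[
f_j=\frac f{\prod_{i\le j}(x_i-x)},\qquad G_j=\frac{(-1)^{l-j}}{(l-j)!}\,f_j^{(l-j)} .
\]
Then $Z(G_0)=Z(f^{(l)})$ and $Z(G_l)=Z(f)-l$.

\emph{Step 1. We compare $G_{j-1}$ with $G_j$.}
Let $1\le j\le l$, $p=l-j+1$ and $H=(x-x_j)^pG_j$. Leibniz' rule for $f_{j-1}=(x_j-x)f_j$ gives
\[
H'=p(x-x_j)^{p-1}G_{j-1}.
\]
In particular, no $G_j$ vanishes identically. Each $G_j$ is analytic on $[0,\infty)$ and at infinity, so it has finitely many positive zeros. Take $\varepsilon>0$ so small that all these zeros, and all the $x_i$, lie in $(\varepsilon,1/\varepsilon)$.

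The function $H$ has $Z(G_j)+p$ positive zeros. So $H'$ has at least $Z(G_j)+p-1$ zeros in their convex hull. Note that $HH'=p(x-x_j)^{2p-1}G_jG_{j-1}$. If $G_jG_{j-1}<0$ at $\varepsilon$, then $H^2$ increases there, and $H'$ has a further zero before the first positive zero of $H$. If $G_jG_{j-1}<0$ at $1/\varepsilon$, then $H^2$ decreases there, and $H'$ has a further zero after the last zero of $H$. Since $Z(H')=Z(G_{j-1})+p-1$, summing over $j$ gives
\begin{equation}\label{chain}
Z(f^{(l)})\ge Z(f)-l+\vartheta(\varepsilon)+\vartheta(1/\varepsilon),
\end{equation}
where $\vartheta(x)$ is the number of sign changes in $(G_0(x),\dots,G_l(x))$.

\emph{Step 2. We bound the boundary terms.}
Define $b_{j,i}$ by
\[
\frac{f(x)}{\prod_{q\le j}(1-x/x_q)}=\sum_{i\ge0}(-1)^ib_{j,i}x^i .
\]
Then $b_{j-1,i}=b_{j,i}+b_{j,i-1}/x_j$, with $b_{j,-1}=0$. Consider the sequences
\[
\mathbf b_j=(b_{j,0},\dots,b_{j,l-j},\ b_{j-1,l-j+1},\dots,b_{0,l}),\qquad0\le j\le l .
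\]
The sequence $\mathbf b_{j-1}$ arises from $\mathbf b_j$ by operations $(*)$ at the positions $l-j,\dots,1$, in this order. Since $\mathbf b_0$ has $S(f)$ sign changes, $\mathbf b_l=(b_{l,0},b_{l-1,1},\dots,b_{0,l})$ has at least $S(f)$. Now $G_j(0)=b_{j,l-j}/(x_1\cdots x_j)$. Hence $\vartheta(\varepsilon)\ge S(f)$ for small $\varepsilon$.

Define $b^*_{j,i}$ in the same way from $f^*$ and the numbers $1/x_q$. For large $x$,
\[
f_j(x)=\sum_{i\ge0}(-1)^{i+j}b^*_{j,i}\,x^{l-1-j-i}.
\]
Differentiating $l-j$ times shows that $x^{l-j+1}G_j(x)\to(-1)^lb^*_{j,l-j}$ as $x\to\infty$. The same argument gives $\vartheta(1/\varepsilon)\ge S(f^*)$ for small $\varepsilon$. Together with \eqref{chain}, this proves $(ii)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCM} C. V. Beccari, G. Casciola and M.-L. Mazure, \textit{Critical length: an alternative approach}, arXiv:1904.09253.
\bibitem{CW} T. Claeys and F. Wielonsky, \textit{On sequences of rational interpolants of the exponential function with unbounded interpolation points}, arXiv:1112.2887.
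\bibitem{Coppel} W. A. Coppel, Disconjugacy, Lecture Notes in Math. 220, Springer, 1971.
\bibitem{DOM} O. Dalin, A. Ovseevich and M. Margaliot, \textit{On the asymptotic switching density in time-optimal control of linear systems}, arXiv:2609.07431.
\bibitem{Hajek} O. H\'ajek, \textit{On the number of roots of exp-trig polynomials}, Computing, 18 (1977), 177--183.
\bibitem{KY} A. Khovanskii and S. Yakovenko, \textit{Generalized Rolle theorem in $\R^n$ and $\mathbb C$}, J. Dynam. Control Systems, 2 (1996), 103--123.
\bibitem{Hoa} Nguyen Thi Thien Hoa, \textit{Rolle's theorem for differential operators, and some extremal problems of approximation theory}, Dokl. Akad. Nauk SSSR, 295 (1987), 1313--1318.
\bibitem{Novak} J. Novak, \textit{On the complex asymptotics of the HCIZ and BGW integrals}, arXiv:2006.04304.
\bibitem{Novikov} S. I. Novikov, \textit{The periodic analog of Rolle's theorem for differential operators and approximation by $L$-splines}, Math. Notes, 56 (1994), 1061--1068.
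\bibitem{Polya} G. P\'olya, \textit{On the mean-value theorem corresponding to a given linear homogeneous differential equation}, Trans. Amer. Math. Soc., 24 (1922), 312--324.
\bibitem{PS} G. P\'olya and G. Szeg\H o, Problems and Theorems in Analysis II, Springer, 1976.
\bibitem{QWY} S. Qin, G. Wang and H. Yu, \textit{On switching properties of time optimal controls for linear ODEs}, arXiv:1911.07475.
\bibitem{Rus} S. Ruscheweyh, Convolutions in Geometric Function Theory, Presses de l'Universit\'e de Montr\'eal, 1982.
\bibitem{Tijdeman} R. Tijdeman, \textit{On the number of zeros of general exponential polynomials}, Indag. Math., 33 (1971), 1--7.
\bibitem{Voorhoeve} M. Voorhoeve, \textit{On the oscillation of exponential polynomials}, Math. Z., 151 (1976), 277--294.
\bibitem{Watson} G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd edition, Cambridge University Press, 1944.
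\end{thebibliography}

\end{document}
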